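# Approximation Ratios of Stingy Algorithms for Finding Small Support Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A support set of a binary data set is a set of attributes that distinguishes every positive example from every negative one. Boros, Horiyama, Ibaraki, Makino and Yagiura proposed a stingy heuristic for finding small support sets, which repeatedly solves a convex relaxation and discards the attributes of least weight. We ask what approximation ratio such an algorithm can attain. The original heuristic has ratio $\Theta(n)$ on $n$ attributes, for every measure of separation. However, if one attribute is discarded at a time and the relaxation is smoothed, the ratio drops to $(1+o(1))\ln m$, where $m$ is the number of pairs to be distinguished. More precisely, the leading term is $\max_k \frac1k\ln(h_k/K^*)$, where $h_k$ counts the pairs at Hamming distance $k$ on a minimum support set and $K^*$ is the size of that set. For every prescribed polynomial growth of the $h_k$, this leading term is best possible unless P = NP, and the greedy algorithm can miss it by an arbitrarily large factor. Without the smoothing, the ratio is linear even if attributes are discarded one at a time.

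## 1 Introduction

Let $T$ and $F$ be disjoint nonempty sets of vectors in $\{0,1\}^n$, the positive and the negative examples of some phenomenon. The pair $(T,F)$ is a *partially defined Boolean function* (pdBf), and the elements of $V=\{1,\dots,n\}$ are its *attributes*. A set $S\subseteq V$ is a *support set* if every $a\in T$ differs from every $b\in F$ somewhere in $S$. We write $K^*$ for the minimum size of a support set, and $m=|T||F|$.

Boros, Horiyama, Ibaraki, Makino and Yagiura [2] compared rounding, greedy and stingy heuristics for this problem. Their stingy heuristic maximizes a measure of separation over fractional weights on the attributes, discards the lightest attributes, and solves the problem again. One of its versions ranked first in their experiments. They proved that its output is a minimal support set, but their approximation guarantees concern only greedy algorithms. This leaves a natural question: can an algorithm that only ever discards its lightest attributes be guaranteed to end with a small support set?

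For the heuristic as stated the answer is no. It may return more than $n/3$ attributes when three suffice (Section 3). The answer becomes yes after two changes: we discard one attribute at a time, and we replace the hard constraints of the relaxation by a smooth objective built from the measure $\phi_\alpha$ of [2]. The resulting algorithm has ratio $\ln m+\ln\ln m+O(1)$ (Sections 4 and 5). Discarding one attribute at a time by linear programming is not enough (Section 6).

The algorithm also adapts to the data. If a minimum support set has $h_k$ pairs at Hamming distance $k$, the leading term of the ratio is only
$$\max_k\ \frac1k\ln\frac{h_k}{K^*}.$$
Suppose, for instance, that at most $K^*m^{\gamma_k}$ pairs are within distance $k$, for each $k$. We show that the threshold of polynomial-time approximability is then $(\max_k\gamma_k/k)\ln m$, and that our algorithm attains it without knowing the exponents. The worst-case ratio of the greedy algorithm is asymptotically at least $\sum_k\frac{\gamma_k-\gamma_{k-1}}{k}\ln m$.

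Finding a minimum support set is a set covering problem with $m$ elements. In terms of $m$ alone, the greedy algorithm has ratio $\ln m-\ln\ln m+\Theta(1)$ [14], and the ratio $(1-\varepsilon)\ln m$ is NP-hard to achieve [9, 7]. Randomized rounding gives a ratio of about $\ln(m/\tau)$, where $\tau$ is the fractional optimum [15]. The closest work on the role of the numbers $h_k$ is that of Cui [5, 6], who used the scarcity of pairs at small distance to sharpen the analysis of the greedy algorithm for test set problems. For the ordinary test set problem, an entropy heuristic attains the optimal leading term [1]. Our bound needs no such special structure and applies to every unweighted set covering instance.

Refitting and then discarding the smallest weight is now widely used under the names recursive feature elimination [12] and iterative magnitude pruning [10]. The analyses of backward elimination in [4, 8] recover a planted solution of a linear model under assumptions on the data. The reverse greedy algorithm for $k$-median has a logarithmic ratio [3], but it evaluates every possible deletion. We know of no earlier approximation guarantee for covering by deletion of the smallest weight.

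Two ideas in our proof are borrowed. Exponential penalties are the standard estimators in randomized rounding [16, 15]. The observation that deleting a small weight at an optimum has only a second-order cost goes back at least to [13]. Our new ingredient is an invariant that adds up these costs without losing a constant factor.

## 2 Measures of separation and the stingy algorithm

Each pair $a\in T$, $b\in F$ defines a *row* $E=\{j\mid a_j\ne b_j\}$. There are $m$ rows, counted with multiplicity, and a support set is a set that meets all of them.

Conversely, any family of distinct nonempty subsets of $V$ is the family of rows of a pdBf: take their characteristic vectors as $T$, and let $F=\{(0,\dots,0)\}$. If a construction repeats a row, we add to every row a *private* attribute that lies in no other row. This does not change $K^*$, since a private attribute can be exchanged for any other attribute of its row.

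Let $\mathbb U^S$ be the set of vectors $y\in[0,1]^n$ that vanish outside $S$. Write $y(E)=\sum_{j\in E}y_j$ and $|y|=y(V)$, and identify sets with their characteristic vectors. We use three measures from [2]:
$$\rho(y)=\min_E y(E),\qquad \theta(y)=\sum_E\min\{y(E),1\},\qquad \phi_\alpha(y)=\sum_E\bigl(1-\alpha^{y(E)}\bigr),$$
where $0<\alpha<1$. The *Hamming distance vector* of $S$ has entries $h_k(S)$, the number of rows with $|E\cap S|=k$. Algorithm $\theta$-GREEDY starts from the empty set and adds an attribute that increases $\theta$ the most, until it has a support set.

For a measure $\psi$, algorithm $\psi$-STINGY of [2] uses the relaxation
$$\text{maximize }\psi(y)\quad\text{subject to}\quad |y|\le K,\ \ y\in\mathbb U^S, \tag{1}$$
together with the constraint
$$\rho(y)\ge1. \tag{2}$$
It starts with $S=V$ and $K=1$, and repeats the following. If (1)–(2) is infeasible, it increases $K$ by one. Otherwise it takes an optimal $y^*$, and outputs $S$ if $K=|S|$. If $K\neq|S|$, it sorts $S$ by nondecreasing $y^*_j$ and removes the longest initial segment whose total weight is less than $\rho(y^*)$. When this segment is empty, it increases $K$ instead.

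## 3 The worst case of $\psi$-STINGY

Every algorithm that returns a support set has ratio at most $n$. For $\psi$-STINGY this is the right order.

**Theorem 1** *For every $s\ge4$ there is a pdBf with $n=3s-4$, $m=2n$ and $K^*\le3$ on which $\psi$-STINGY returns $s$ attributes, for every measure $\psi$. For $\psi=\rho$ and $\psi=\phi_\alpha$, this remains true if (2) is omitted, as in the experiments of [2].*

**Proof:** Let $V=P\cup Q$, where $|P|=2s-4$ and $Q=\{q_1,\dots,q_s\}$. Fix a connected nonbipartite graph on $P$ with $|P|$ edges. The rows are the sets
$$P\cup\{q_j\}\quad(1\le j\le s),\qquad (P\setminus e)\cup\{q_1,q_2\}\quad(e\text{ an edge}),$$
and their complements in $V$. Any element of $P$ forms a support set with $q_1$ and $q_3$.

Since the rows come in complementary pairs, (1)–(2) is infeasible for $K=1$, and for $K=2$ every row must have weight exactly 1. The rows $Q\setminus\{q_j\}$ then force the weight $1/(s-1)$ on each element of $Q$. The rows $e\cup(Q\setminus\{q_1,q_2\})$ force $y(e)=1/(s-1)$ for every edge, so each element of $P$ has weight $1/(2s-2)$. The resulting vector $y^\circ$ gives weight 1 to all rows, and is therefore the only feasible solution.

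Now $y^\circ(P)<1=\rho(y^\circ)=y^\circ(P\cup\{q_j\})$, so the algorithm removes exactly $P$. Because of the rows $P\cup\{q_j\}$, the only support set contained in $Q$ is $Q$ itself.

Suppose that (2) is omitted and $K=1$. Then $\rho(y)\le1/2$, and $\alpha^{y(E)}+\alpha^{y(V\setminus E)}\ge2\alpha^{1/2}$ for every row $E$. In both cases the optimum is attained only if all rows have weight $1/2$. Hence $y^*=y^\circ/2$, and again exactly $P$ is removed. ■

## 4 Removing one attribute at a time

In the example above, the attributes of $P$ are light because they can stand in for one another. An algorithm can notice this only if it solves the problem again before removing all of them.

### 4.1 The algorithm

We treat a more general task at no extra cost. Given an integer $r\ge1$ with $\rho(V)\ge r$, we seek a small set $S$ with $\rho(S)\ge r$. Support sets are the case $r=1$.

Choose parameters with $1<w\le1/\alpha$, let $\lambda=\ln(1/\alpha)$, and define
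$$\Psi(y)=\lambda|y|+w\sum_E\alpha^{y(E)-r+1},\qquad \Psi_S=\min_{y\in\mathbb U^S}\Psi(y).$$
The second term of $\Psi$ equals $w\alpha^{1-r}(m-\phi_\alpha(y))$. Thus a minimizer $y$ solves (1) with $\psi=\phi_\alpha$ and $K=|y|$. We have dropped (2), and put a price on $|y|$ in place of the budget $K$.

> **PRUNING$(\alpha,w)$**
>
> **Input:** A pdBf $(T,F)$ and an integer $r\ge1$ with $\rho(V)\ge r$.
>
> **Step 0:** Set $S:=V$.
>
> **Step 1:** Find $y\in\mathbb U^S$ with $\Psi(y)\le\Psi_S+1/(32n^4)$.
>
> **Step 2:** Choose $j\in S$ with the smallest $y_j$. If $\rho(S\setminus\{j\})\ge r$, remove $j$ from $S$ and return to Step 1. Otherwise output $S$ and halt.

### 4.2 An invariant

Let $g_j(y)=w\sum_{E\ni j}\alpha^{y(E)-r+1}$. Adding $t/\lambda$ to $y_j$ changes $\Psi$ by exactly
$$t+g_j(y)(e^{-t}-1). \tag{3}$$
In particular, $\partial\Psi/\partial y_j=\lambda(1-g_j(y))$.

The value $\Psi_S$ may grow considerably as $S$ shrinks. The quantity that we can control is $G(|S|,\Psi_S)$, where
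$$G(s,U)=s\bigl(1-e^{-U/s}\bigr).$$
Note that $G(s,U)\le U$ and $0\le\partial G/\partial U\le1$ for $U\ge0$.

**Lemma 1** *Let $\rho(S)\ge r$, $s=|S|$, $y\in\mathbb U^S$ and $j\in S$. Suppose that*
$$\Psi(y)\le U,\qquad \lambda y_j\le U/s<\ln w,\qquad g_j(y)\le1.$$
*Then $\rho(S\setminus\{j\})\ge r$ and $G(s-1,\Psi_{S\setminus\{j\}})\le G(s,U)$.*

**Proof:** Put $u=U/s$ and $x=\lambda y_j\le u$. If some row $E\ni j$ had $|E\cap S|=r$, then $y(E)-r+1\le y_j$, and so $g_j(y)\ge we^{-x}>1$. Hence $\rho(S\setminus\{j\})\ge r$, and in particular $s\ge2$.

Now set $y_j$ to zero. By (3) with $t=-x$, and since $e^x-1-x$ increases for $x\ge0$,
$$\Psi_{S\setminus\{j\}}\le U+e^x-1-x\le U+e^u-1-u=(s-1)u+e^u-1.$$
The concave function $1-e^{-z}$ lies below its tangent at $z=u$. Therefore
$$\begin{aligned}
G(s-1,\Psi_{S\setminus\{j\}})&\le(s-1)(1-e^{-u})+e^{-u}\bigl(\Psi_{S\setminus\{j\}}-(s-1)u\bigr)\\
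&\le(s-1)(1-e^{-u})+(1-e^{-u})=G(s,U).\qquad ■
\end{aligned}$$

**Theorem 2** *The output of PRUNING$(\alpha,w)$ has at most $\frac{w}{w-1}\bigl(\Psi_V+\frac12\bigr)$ attributes.*

**Proof:** Consider an iteration with set $S$, vector $y$ and attribute $j$. Put $s=|S|$ and $U=\Psi_S+1/(2n)$.

We first account for the tolerance in Step 1. Obtain $y'$ from $y$ by minimizing $\Psi$ in the $j$-th coordinate over the interval $[y_j,1]$, and let $t=\lambda(y'_j-y_j)$. If $t>0$, then $g_j(y')\ge1$, and (3) gives
$$\frac1{32n^4}\ge\Psi(y)-\Psi(y')\ge e^t-1-t\ge\frac{t^2}2.$$
So $t\le1/(4n^2)$ in all cases. Since $y_j$ is the smallest weight in $S$,
$$s\lambda y'_j\le\lambda|y|+st\le\Psi(y)+\frac1{4n}\le U.$$
Also $\Psi(y')\le\Psi(y)\le U$.

Call the iteration *early* if $U/s<\ln w$. In an early iteration $y'_j<1$, because $\ln w\le\lambda$. Hence $g_j(y')\le1$ by the choice of $y'$. Lemma 1, applied to $y'$, shows that $j$ is removed and that
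$$G(s-1,\Psi_{S\setminus\{j\}})\le G(s,U)\le G(s,\Psi_S)+\frac1{2n}.$$

The last iteration removes nothing, so it is not early. Consider the first iteration that is not early. At most $n-1$ iterations precede it, and therefore
$$\Bigl(1-\frac1w\Bigr)s\le G(s,U)\le G(n,\Psi_V)+\frac n{2n}\le\Psi_V+\frac12.$$
The output is a subset of the set $S$ of this iteration. ■

## 5 Approximation ratios

From now on, PRUNING without parameters means running PRUNING$(\alpha,w)$ with
$$w=L+2,\qquad \alpha=e^{-L}/w,\qquad L=0,1,\dots,\lceil\ln m\rceil+1,$$
and returning the smallest output. Each Step 1 minimizes an explicit convex function over a cube, to inverse polynomial accuracy. The values and gradients of this function are at most exponential in the input size. The ellipsoid method [11] therefore makes PRUNING a deterministic polynomial-time algorithm.

### 5.1 Bounds from the Hamming distance vector

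Let $\tau=\min\{|y| : y\in\mathbb U^V,\ \rho(y)\ge r\}$. Write $\ln_+z=\ln\max\{z,1\}$, and for a set $S^*$ with $\rho(S^*)\ge r$ define
$$\Lambda(S^*)=\max_{k\ge r}\ \frac1{k-r+1}\,\ln_+\frac{h_k(S^*)}{|S^*|}.$$

**Theorem 3** *The output $S$ of PRUNING satisfies $\rho(S)\ge r$ and both of the following bounds.*

*(i) $|S|\le\tau\bigl(\ell+\ln(\ell+3)+5\bigr)$, where $\ell=\ln_+(m/\tau)$.*

*(ii) $|S|\le|S^*|\bigl(\Lambda+\ln(\Lambda+4)+6\bigr)$ for every $S^*$ with $\rho(S^*)\ge r$, where $\Lambda=\Lambda(S^*)$.*

**Proof:** Suppose that $y\in\mathbb U^V$ and one of the values $L$ satisfy
$$\rho(y)\ge r,\qquad \sum_Ee^{-L(y(E)-r+1)}\le|y|. \tag{4}$$
For $z\ge1$ we have $w\alpha^z\le e^{-Lz}$. Hence $\Psi_V\le\Psi(y)\le(L+\ln(L+2)+1)|y|$. Theorem 2, together with $\ln(L+2)\le L+1$ and $|y|\ge1$, gives
$$|S|\le\frac{L+2}{L+1}\bigl(L+1+\ln(L+2)\bigr)|y|+1\le\bigl(L+\ln(L+2)+4\bigr)|y|.$$

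For (i), condition (4) holds with a vector $y$ attaining $\tau$ and with $L=\lceil\ell\rceil$. For (ii), take $y=S^*$ and $L=\lceil\Lambda\rceil+1$. Then (4) holds because
$$\sum_{k\ge r}h_k(S^*)e^{-L(k-r+1)}\le|S^*|\sum_{i\ge1}e^{-i}<|S^*|.$$
In both cases $L\le\lceil\ln m\rceil+1$. ■

In the rest of the paper $r=1$. We first apply Theorem 3 to data generated from a hidden logic, as in the experiments of [2]. We allow the remaining attributes to be chosen by an adversary.

**Corollary 1** *Let $H$ be a set of $K$ attributes. Suppose that $N$ examples have independent uniform projections on $H$ and are classified by a function of these projections. Let $0<\delta<1$ and $\mu=\delta^{-1}\max\{K,N^22^{-K}\}$. With probability at least $1-\delta$, whatever the values of the other attributes, PRUNING returns at most $K(\ln\mu+\ln(\ln\mu+4)+6)$ attributes. (If one class is empty, we take the output to be empty.)*

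**Proof:** The set $H$ is a support set. Since $\mu\ge K$,
$$\mathbf E\sum_{k\ge1}h_k(H)\mu^{-k}\le\binom N2 2^{-K}\bigl((1+1/\mu)^K-1\bigr)\le N^22^{-K}\frac K\mu\le\delta K.$$
By Markov's inequality, the sum is at most $K$ with probability at least $1-\delta$. In that case $\Lambda(H)\le\ln\mu$, and Theorem 3(ii) applies. ■

According to the estimate in [2], accidental support sets of size $K$ become rare when $N^2$ is of order $2^K\ln\binom nK$. At that sample size and for fixed $\delta$, Corollary 1 gives $O(K(\log K+\log\log n))$ attributes. For balanced classes, the classical bound $K(1+\ln m)$ is $\Omega(K^2)$.

### 5.2 The threshold of approximability

Fix rational numbers $0=\gamma_0\le\gamma_1\le\dots\le\gamma_D=1$. Let $\mathcal C(\gamma)$ be the class of pdBfs having a minimum support set $S^*$ with
$$h_1(S^*)+\dots+h_k(S^*)\le K^*m^{\gamma_k},\qquad k=1,\dots,D. \tag{5}$$
Condition (5) always holds for $k=D$, so $D=1$ gives all pdBfs.

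For another example, suppose that all examples remain distinct when projected on $S^*$. The pairs that differ on $S^*$ in just one given attribute then form a matching. Thus $h_1(S^*)\le K^*\min\{|T|,|F|\}\le K^*\sqrt m$, and the pdBf belongs to the class with $(\gamma_1,\gamma_2)=(1/2,1)$.

Define
$$\kappa=\max_{1\le k\le D}\frac{\gamma_k}k,\qquad \kappa'=\sum_{k=1}^D\frac{\gamma_k-\gamma_{k-1}}k.$$

**Theorem 4** *For every $\gamma$ and every $\varepsilon>0$, the following hold.*

*(i) PRUNING has ratio at most $\kappa\ln m+\ln\ln m+O(1)$ on $\mathcal C(\gamma)$.*

*(ii) Unless P = NP, no polynomial-time algorithm has ratio $(1-\varepsilon)\kappa\ln m$ on all members of $\mathcal C(\gamma)$ with sufficiently large $m$.*

*(iii) There are members of $\mathcal C(\gamma)$ with arbitrarily large $m$ on which every run of $\theta$-GREEDY returns at least $(1-\varepsilon)\kappa'K^*\ln m$ attributes.*

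**Proof:** (i) Condition (5) bounds the terms of $\Lambda(S^*)$ with $k\le D$ by $\kappa\ln m$. The other terms are at most $(\ln m)/D\le\kappa\ln m$. Apply Theorem 3(ii).

(ii) We use the theorem of Dinur and Steurer [7, Corollary 1.5]: for every $\varepsilon'>0$, it is NP-hard to approximate set covering with $m_0$ elements within a factor $(1-\varepsilon')\ln m_0$.

Take such an instance, with optimum $K_0\le m_0$. We may assume that $m_0$ is large and $K_0\ge D$, since otherwise it can be solved exactly. We may also assume that $K_0$ is known, by trying all values, stopping each run at its time bound, and keeping the smallest valid cover.

Choose $k$ with $\kappa=\gamma_k/k$, and let $K=kK_0$. Introduce an attribute $(t,C)$ for each *slot* $t\in\{1,\dots,K\}$ and each set $C$ of the instance. There are three kinds of rows:

- for each element, the row of all $(t,C)$ such that $C$ contains it;
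- for each slot, the row of all attributes of that slot;
- copies of the row of all attributes $(t,C)$, which bring the number of rows to $m=\lceil(m_0+K)^{1/\gamma_k}\rceil$.

Add private attributes. The construction has polynomial size, since $\gamma_k>0$ is fixed.

Form $S^*$ by placing each set of an optimal cover in $k$ slots, one set per slot. This is a support set of size $K$. It is minimum because the slot rows are pairwise disjoint. It meets each slot row once, each element row at least $k$ times, and each remaining row $K\ge D$ times. So the number of rows met at most $j$ times is $K$ for $1\le j<k$, and is at most $K+m_0\le m^{\gamma_k}$ for $k\le j<D$. Hence (5) holds.

Every support set yields a cover that is no larger. An algorithm as in (ii) would therefore give a cover of size at most
$$(1-\varepsilon)\frac{\gamma_k}k\,kK_0\ln m\le(1-\varepsilon)K_0\bigl(\ln m_0+O(1)\bigr),$$
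which implies P = NP.

(iii) Fix a large integer $K\ge2D$, and let $M\to\infty$. For $1\le i\le M$, let $k(i)$ be the least $k\ge1$ with $i\le M^{\gamma_k}$. Start with the attribute set $S^*=\mathbb Z_K$. *Layer* $i$ consists of the $K$ rows $\{c+1,\dots,c+k(i)\}$, $c\in\mathbb Z_K$. Thus $m=KM$.

Put $i_0=M$. As long as $i_t\ge K^2$, let
$$b_t=\lfloor i_tk(i_t)/K\rfloor+1,\qquad i_{t+1}=i_t-b_t\ge1,$$
and add a new attribute, *decoy* $t$, to all rows of the layers $i_{t+1}+1,\dots,i_t$. Finally add private attributes. The rows of layer 1 are pairwise disjoint, so $S^*$ is a minimum support set. It satisfies (5) by the definition of $k(i)$.

Suppose that $\theta$-GREEDY has so far chosen only decoys, but not all of them. Let $t$ be the first unchosen decoy. All layers above $i_t$ are covered, so an attribute of $S^*$ increases $\theta$ by at most $i_tk(i_t)$. A private attribute increases it by at most 1. Decoy $t$ increases it by $Kb_t>i_tk(i_t)$. By induction, every decoy is chosen.

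It remains to count the decoys. The numbers $\ln i_t$ descend from $\ln M$ to below $2\ln K$. If $K$ is large enough, a step that starts in $(\gamma_{k-1}\ln M,\gamma_k\ln M]$ has length at most
$$-\ln\Bigl(1-\frac kK-\frac1{K^2}\Bigr)\le(1+\varepsilon)\frac kK.$$
So there are at least $\kappa'K\ln M/(1+\varepsilon)-O(1)$ decoys, where the constant does not depend on $M$. Since $\ln m=\ln M+\ln K$, the claim follows. ■

We have $\kappa'>\kappa$ whenever some $\gamma_k$ lies strictly between 0 and 1. For $(\gamma_1,\gamma_2)=(1/2,1)$ the two constants are $3/4$ and $1/2$. For $\gamma_k=k/D$ their quotient is $1+\frac12+\dots+\frac1D$, which is unbounded in $D$.

## 6 The need for smoothing

It is tempting to use linear programming in Step 1, or to let $w\to\infty$ and $\alpha\to0$ so that the penalty approaches a hard constraint. We show that either choice destroys the guarantee.

Let $k\ge8$ and $s=k+10$. The attributes are $p_1,\dots,p_k$ and two *pools*. Pool $c\in\{1,2\}$ consists of $q_{c,z}$ and $q'_{c,z}$ for $z\in\mathbb Z_s$. Thus $n=5k+40$. For each *stage* $i=1,\dots,k$, let
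$$V_i=V\setminus\{p_{i+1},\dots,p_k\},\qquad t_i=i+10.$$
Define a weight vector $v_i$ that vanishes outside $V_i$ by
$$v_i(p_i)=1,\qquad v_i(p_j)=2\ \ (j<i),\qquad v_i(q_{c,z})=3,\qquad v_i(q'_{c,z})=2.$$
Its total weight is $M_i=10s+2i-1$.

For each integer $R\ge8$, fix two nonnegative integer solutions of $3\beta+2\beta'=R$, one with $\beta\ge\beta'$ and one with $\beta\le\beta'$; they may coincide. They exist for $8\le R\le12$ by inspection, and adding $(1,1)$ passes from $R$ to $R+5$. A *filler* of weight $R\le s$ in pool $c$ is a set
$$\{q_{c,z+1},\dots,q_{c,z+\beta}\}\cup\{q'_{c,z+1},\dots,q'_{c,z+\beta'}\},$$
where $z\in\mathbb Z_s$ and $(\beta,\beta')$ is one of the two solutions.

The *cores* of stage $i$ are the empty set, the singletons of $V_i$, and the two sets $\{p_j\mid j<i,\ j\text{ odd}\}$ and $\{p_j\mid j<i,\ j\text{ even}\}$. Every core $X$ has $v_i(X)\le\max\{3,i\}\le t_i-8$. The rows of stage $i$ are all sets
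$$X\cup Y\cup\{p_{i+1},\dots,p_k\},$$
where $X$ is a core and $Y$ is a filler of weight $t_i-v_i(X)$ in a pool disjoint from $X$. Our pdBf has the rows of all stages, without repetitions. Hence $m\le4sk(n+3)\le n^3$.

The following lemma is proved in the Appendix.

**Lemma 2** *This pdBf has $K^*\le27$, and the following hold for every stage $i$.*

*(a) $v_i(E)\ge t_i$ for every row $E$. In particular, $V_i$ is a support set.*

*(b) Let $x\ge0$ vanish outside $V_i$ and satisfy $x(E)\ge t_i$ for every row. Then $|x|\ge10s$. If moreover $|x|\le M_i+\frac12$, then $x(p_i)\le\frac32$, and $p_i$ is the unique lightest attribute of $V_i$ under $x$.*

**Theorem 5** *There is an absolute constant $C$ such that, on this pdBf, each of the following algorithms returns at least $2n/11$ attributes, however ties are broken:*

*(i) the pruning algorithm whose Step 1 minimizes $|y|$ over $y\in\mathbb U^S$ subject to $\rho(y)\ge1$;*

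*(ii) $\rho$-STINGY, restricted to remove only the first attribute of each segment;*

*(iii) PRUNING$(\alpha,w)$ with $\ln w\ge Cn\ln n$.*

**Proof:** Apply Lemma 2(b) to 11 times the characteristic vector of a support set contained in $V_1$. It shows that such a set has at least $10s/11\ge2n/11$ attributes. Since $V_k=V$, it suffices to prove that each algorithm passes from $V_i$ to $V_{i-1}$ for $i\ge2$. By Lemma 2, we need only exhibit a positive multiple $x$ of its vector $y$ with $\rho(x)\ge t_i$ and $|x|\le M_i+\frac12$.

(i) The vector $v_i/t_i$ is feasible, so $x=t_iy$ will do.

(ii) By induction, $K$ has so far been increased only because of infeasibility. The vector $v_i/t_i$ is feasible for every $S\supseteq V_i$ and $K\ge M_i/t_i$. Hence $K<M_i/t_i+1\le M_i/3<|V_i|$, and the algorithm does not halt. Also $Kv_i/M_i\in\mathbb U^{V_i}$, so an optimal $y$ has $\rho(y)\ge Kt_i/M_i$. Take $x=t_iy/\rho(y)$. Since $x(p_i)\le\frac32<t_i$, the segment is nonempty and $p_i$ is removed.

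(iii) Put $\omega=\ln w\le\lambda$. For large $C$ we have $\ln m\le\omega$, so the vector $(\omega+\ln m)v_i/(\lambda t_i)$ lies in $\mathbb U^{V_i}$. By Lemma 2(a), its penalty term in $\Psi$ is at most 1. Using $M_i\le3n$ and $t_i\ge11$, we get
$$\lambda|y|\le\Psi(y)\le(\omega+\ln m)\frac{M_i}{t_i}+2\le n\omega.$$
Each row has $we^{-\lambda y(E)}\le\Psi(y)$, so $\lambda\rho(y)\ge\omega-\ln(n\omega)$. Take $x=t_i\lambda y/(\omega-\ln(n\omega))$. Then $\rho(x)\ge t_i$ and
$$|x|\le M_i+\frac{M_i\ln(mn\omega)+2t_i}{\omega-\ln(n\omega)}.$$
Since $m\le n^3$ and $t_i\le n$, the fraction is at most $\frac12$ for all $\omega\ge Cn\ln n$, if $C$ is large enough. ■

Consider the choice $\alpha=1/(wm)$ with $w\ge2$. Then $\Psi_V\le\lambda K^*+1$, so Theorem 2 gives the ratio $O(\ln(1/\alpha))$. Theorem 5(iii) with $\ln w=Cn\ln n$ gives the ratio $\Omega(\ln(1/\alpha)/\ln\ln(1/\alpha))$. The loss caused by a very small $\alpha$ is therefore real, and Theorem 2 captures it up to the factor $\ln\ln(1/\alpha)$.

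## 7 Conclusion and discussion

The worst-case quality of a stingy algorithm depends on how many attributes it removes at once and on how smooth its relaxation is. With the batch rule of [2], or with linear programming, the ratio is linear in $n$. With single removals and a suitably scaled $\phi_\alpha$, its leading term is optimal on every class $\mathcal C(\gamma)$, including those on which the greedy algorithm is not optimal. Some questions remain.

1. In terms of $m$ alone, our second-order term is $+\ln\ln m$, against $-\ln\ln m$ for the greedy algorithm. We do not know whether a stingy algorithm can close this gap.

2. PRUNING may solve $n$ convex programs for each value of $L$. It would be useful to know how few suffice under a batch rule that keeps the guarantee.

3. Our results are worst-case bounds, and we have not run experiments. A comparison on the data sets of [2] would show how much the two changes matter in practice.

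## Appendix: Proof of Lemma 2

*The bound on $K^*$.* The attribute $p_k$ meets all rows of the stages below $k$. The attributes $p_1$ and $p_2$ meet the rows of stage $k$ built on the odd and even cores. Every other row of stage $k$ has a filler of weight at least $s-3$. Since $s\ge18$, this filler has $\max\{\beta,\beta'\}\ge(s-3)/5\ge s/6$. Six nearly equally spaced positions meet every cyclic interval of that length in $\mathbb Z_s$. Taking the four pool attributes at each of these positions gives $K^*\le3+24$.

*(a)* For every set $E$ and every $1\le j<k$,
$$v_{j+1}(E)-v_j(E)=|E\cap\{p_j,p_{j+1}\}|.$$
Let $E$ be a row of some stage $i'$, so that $v_{i'}(E)=t_{i'}$. For $j\ge i'$ the difference above is at least 1, because $p_{j+1}\in E$. For $j<i'$ it is at most 1, because no core contains both $p_j$ and $p_{j+1}$. As $t_{j+1}-t_j=1$, it follows that $v_i(E)\ge t_i$ for every $i$.

*(b)* Write $t=t_i$, and let $5s\sigma_c$ be the total weight of pool $c$ under $x$. For some $\xi$, the averages over $z$ of $x(q_{c,z})$ and $x(q'_{c,z})$ are $3\sigma_c+\xi$ and $2\sigma_c-\xi$. So the fillers of weight $R$ and type $(\beta,\beta')$ have average $x$-weight $\sigma_cR+\xi(\beta-\beta')$. For one of the two types the last term is nonpositive. Hence, for every $8\le R\le s$, pool $c$ contains a filler $Y$ of weight $R$ with $x(Y)\le\sigma_cR$.

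The rows of stage $i$ with empty core now give $\sigma_1,\sigma_2\ge1$. Thus $|x|\ge10s$.

Let $\eta=\max\{\sigma_1,\sigma_2\}-1\ge0$. Every core $X$ of stage $i$ is disjoint from at least one pool, so
$$x(X)\ge t-(1+\eta)\bigl(t-v_i(X)\bigr)\ge v_i(X)-\eta t. \tag{6}$$
The set $V_i$ is partitioned into the two pools, the odd and even cores, and $\{p_i\}$. By (6) and $t\le s$,
$$|x|\ge5s(2+\eta)+2(i-1)-2\eta t+x(p_i)\ge M_i-1+3\eta t+x(p_i).$$
If $|x|\le M_i+\frac12$, this gives $x(p_i)\le\frac32-3\eta t$. For every other attribute $j\in V_i$, inequality (6) with $X=\{j\}$ gives $x_j\ge2-\eta t>x(p_i)$. ■
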